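# Short Proofs of the Fitting Error and Structural Error Bounds in Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Gong and Li (2025) explain the training of deep classifiers by two theorems. The first bounds the fitting error by the gradient norm and the extreme eigenvalues of a structural matrix. The second bounds these eigenvalues by the number of parameters, assuming independent gradients. We prove the first at full strength in a few lines, without diagonalization. It is equivalent to Rayleigh's inequality, and this argument is classical. The second is false as printed. We prove a corrected form by one application of Chebyshev's inequality, with no spherical cap estimate, union bound or Gershgorin theorem. For strongly over-parameterized models, this also improves the printed condition number bound and its failure probability. A separate argument finds the asymptotically sharp range in which the printed condition number bound holds.

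## 1 Introduction

A small gradient does not usually certify a good fit in a non-convex problem. It does so when the Jacobian of the model is well conditioned, and this observation underlies much of the theory of over-parameterized networks (Du et al., 2019; Liu et al., 2022). Qi, Gong and Li (2025), abbreviated QGL below, develop it for Fenchel-Young losses. Their Theorem 3 compares the fitting error with the gradient norm. Their Theorem 4 estimates the constants in that comparison for a model with $m$ parameters and $k$ labels.

**Motivation.** Nearly all the technical work in these two results lies in the second. Its proof bounds each entry of a random Gram matrix and then adds the bounds along rows. This needs exponential tail estimates and loses a logarithmic factor. The eigenvalues can instead be controlled by a single sum of squares, whose variance is easy to bound.

**Contribution.** The results and their limits are as follows.

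1. Theorem A proves QGL's Theorem 3 in full, using no lemma. The proof is shorter than theirs and avoids the spectral theorem. We do not claim that it is simpler than the textbook proof of Rayleigh's inequality, which it follows.
2. Theorem B is the main simplification. It bounds both extreme eigenvalues by one variance computation. For $m\ge25k^2$ it removes a factor $\sqrt{\log k}$ from the condition number estimate of QGL's Theorem 4, and it lowers the failure probability from $O(1/k)$ to $1/k^2$.
3. QGL's Theorem 4 cannot be proved as printed. Theorem C shows that, for large $k$, its bound on the smallest eigenvalue fails for every admissible $m$. Its condition number bound is proved above an explicit threshold for $m$ and disproved below it.

**Organization.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 contains the theorems and their proofs. Section 5 compares the proofs, and Section 6 concludes.

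## 2 Related Work

Fenchel-Young losses are due to Blondel et al. (2020). The structural matrix is the tangent kernel of Jacot et al. (2018) at a single input. For the square loss, the lower bound on the gradient norm appears in Liu et al. (2022, Theorem 1), where it follows from the chain rule and Rayleigh's inequality (Horn & Johnson, 2013, Section 4.2). Qi (2026a, 2026b) extends the two-sided comparison to the empirical risk. Finding an eigenvector by extremizing a quadratic form, as we do in Theorem A, is the usual first step toward the spectral theorem.

The gradient independence condition also appears in Qi et al. (2024). QGL analyze it with Gershgorin's theorem and the near-orthogonality of random points in a ball (Blum et al., 2020, Theorem 2.8). Other standard routes to such eigenvalue bounds use nets, matrix concentration or Gaussian comparison inequalities (Davidson & Szarek, 2001; Vershynin, 2012).

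Theorem B combines two known ideas. One is to control a random Gram matrix in Frobenius norm, as Du et al. (2019) do. The other is that inner products of independent uniform directions are pairwise independent (Cai et al., 2013; Paindaveine & Verdebout, 2016). The corresponding variance computation for squared sample correlations appears in Schott (2005).

Theorem C uses the bidiagonal reduction of Silverstein (1985). The location $\sqrt m\pm\sqrt k$ of the extreme singular values of a Gaussian matrix is classical. We derive the quantitative form that we need.

## 3 Preliminaries

### 3.1 Notation

1. The number of labels is $k\ge2$, and the model is $f_\theta(x)\in\mathbb R^k$ with $\theta\in\mathbb R^m$. Logarithms are natural.
2. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Extreme eigenvalues are written $\lambda_{\min}$ and $\lambda_{\max}$. The minimum and maximum of $\|Mv\|$ over unit vectors $v$ are $s_-(M)$ and $s_+(M)$.
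3. For a convex function $\Omega$ with conjugate $\Omega^*$, the Fenchel-Young loss is
$$d_\Omega(\mu,\nu)=\Omega(\mu)+\Omega^*(\nu)-\langle\mu,\nu\rangle .$$
4. The length of a standard Gaussian vector in $\mathbb R^n$ is written $\chi_n$.

### 3.2 Lemmas

In polar coordinates, a uniform point of the unit ball of $\mathbb R^m$ is $ru$. Here $r$ and $u$ are independent, $u$ is uniform on the sphere, and $\Pr(r\le s)=s^m$ for $0\le s\le1$. Theorem B needs only the following three moments.

**Lemma 1.** *For every fixed unit vector $w$,*
$$\mathbb E(1-r^2)^2\le\min\Big\{\frac1m,\frac8{m^2}\Big\},\qquad \mathbb E\langle u,w\rangle^2=\frac1m,\qquad \mathbb E\langle u,w\rangle^4\le\frac3{m^2}.$$

*Proof.* Since $\mathbb Er^a=m/(m+a)$, the first expectation equals $8/((m+2)(m+4))$. The denominator exceeds both $8m$ and $m^2$.

Write a standard Gaussian vector as $\gamma=\|\gamma\|u$, with independent factors. The second and fourth moments of $\langle\gamma,w\rangle$ give
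$$1=m\,\mathbb E\langle u,w\rangle^2,\qquad 3=\mathbb E\|\gamma\|^4\,\mathbb E\langle u,w\rangle^4\ge m^2\,\mathbb E\langle u,w\rangle^4.\qquad\blacksquare$$

The next standard bound is used only in Theorem C.

**Lemma 2.** *For $t>0$, $\Pr(|\chi_n-\sqrt n|>t)\le2e^{-t^2/2}$.*

*Proof.* For $y>0$ and $a=(1-y^{-2})/2$, the Gaussian integral gives $\mathbb Ee^{a\chi_n^2}=y^n$. By Markov's inequality, $\Pr(\chi_n>y\sqrt n)$ for $y>1$ and $\Pr(\chi_n<y\sqrt n)$ for $y<1$ are at most
$$y^ne^{-n(y^2-1)/2}\le e^{-n(y-1)^2/2},$$
where we used $y\le e^{y-1}$. Take $y=1\pm t/\sqrt n$. The lower tail is empty when $t\ge\sqrt n$. ∎

### 3.3 Setting and Basics

Fix an input $x$ and a target label distribution $\tilde q\in\operatorname{dom}\Omega$. Put
$$p=\nabla\Omega^*(f_\theta(x)),\qquad J=\nabla_\theta f_\theta(x)\in\mathbb R^{m\times k}.$$
Thus $p$ is the prediction, and the $i$-th column $g_i$ of $J$ is the gradient of the $i$-th output. We assume only that these two derivatives exist, which QGL's statements already require.

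## 4 Main Results

We first state QGL's claims in this notation and then treat them in order.

### 4.1 Problem Formulation

The following quantities are theirs.

- **Fitting error:** $\mathcal E_f=\|p-\tilde q\|^2$.
- **Gradient norm:** $\mathcal N=\|\nabla_\theta d_\Omega(\tilde q,f_\theta(x))\|^2$.
- **Structural matrix:** $A_x=J^\top J$.
- **Structural error:** a combination, with positive weights, of $U=-\log\lambda_{\min}(A_x)$, $L=-\log\lambda_{\max}(A_x)$ and $G=U-L$.

QGL's Theorem 3 states that, if $\lambda_{\min}(A_x)\ne0$, then
$$L\le\log(\mathcal E_f/\mathcal N)\le U.\tag{1}$$
The quotient presupposes $p\ne\tilde q$.

**Definition 1 (Gradient Independence Condition).** The columns $g_1,\dots,g_k$ are independent and uniform in the ball of radius $\epsilon$ about the origin of $\mathbb R^m$.

QGL word this condition as an approximation, but their proof uses the exact form above. Their Theorem 4 asserts that, under this condition and for $m\ge k+1$, with probability $1-O(1/k)$,
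$$L\le U\le-\log\Big[\Big(1-\frac{2\log k}m\Big)^2\Big]-\log\epsilon^2,\tag{2}$$
$$G\le\log(1+Z),\qquad Z=\frac{2k\sqrt{6\log k}}{\sqrt{m-1}}\Big(1-\frac{2\log k}m\Big)^2.\tag{3}$$

### 4.2 Non-convex Optimization Mechanism

**Theorem A.** *We have*
$$\lambda_{\min}(A_x)\,\mathcal E_f\le\mathcal N\le\lambda_{\max}(A_x)\,\mathcal E_f.$$
*In particular, (1) holds whenever $\lambda_{\min}(A_x)\ne0$ and $p\ne\tilde q$.*

*Proof.* The function $R(v)=\|Jv\|^2/\|v\|^2$ is smooth on $\mathbb R^k\setminus\{0\}$ and constant along rays. By compactness of the sphere, it attains its minimum and maximum. At either point,
$$0=\tfrac12\|v\|^2\,\nabla R(v)=A_xv-R(v)v,$$
so both extreme values are eigenvalues. Every eigenvalue is a value of $R$, hence $\min R=\lambda_{\min}(A_x)$ and $\max R=\lambda_{\max}(A_x)$.

Differentiating the definition of the loss gives $\nabla_\theta d_\Omega=J(p-\tilde q)$. If $p=\tilde q$, then $\mathcal N=\mathcal E_f=0$. Otherwise $\mathcal N/\mathcal E_f=R(p-\tilde q)$, which proves the inequalities. Taking logarithms gives (1). ∎

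Any proof of (1) also proves Rayleigh's inequality for positive definite matrices. Indeed, given $J$ of rank $k$ and $v\ne0$, take $\Omega=\frac12\|\cdot\|^2$ and $f_\theta(x)=\tilde q+v+J^\top\theta$. At $\theta=0$, statement (1) says exactly that $\lambda_{\min}(A_x)\le R(v)\le\lambda_{\max}(A_x)$.

### 4.3 Structural Error Optimization

#### 4.3.1 Parameter Number and Independence

Inequality (2) has to be corrected. QGL deduce a lower bound on $\lambda_{\min}(A_x)$ from lower bounds on the diagonal entries, but those entries bound $\lambda_{\min}(A_x)$ only from above.

To see that the statement itself fails, fix $k$ and take $\epsilon=1$. Evaluating $R$ at $(1,\pm1,0,\dots,0)$ gives
$$\lambda_{\min}(A_x)\le1-|\langle g_1,g_2\rangle|.$$
So (2) forces $\sqrt m\,|\langle g_1,g_2\rangle|\le4\log k/\sqrt m$. The variable $\sqrt m\,\langle g_1,g_2\rangle$ has the law of $r_1r_2\sqrt m\,\gamma_1/\|\gamma\|$, where $r_i=\|g_i\|$ and $\gamma$ is an independent standard Gaussian vector. This converges in law to $N(0,1)$ as $m\to\infty$. Hence, for every fixed $k$, the probability of (2) tends to zero.

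The deviation must therefore have order at least $m^{-1/2}$. The next theorem attains this order.

**Theorem B.** *Assume the Gradient Independence Condition and put $\delta=2k/\sqrt m$. With probability at least $1-1/k^2$, every eigenvalue of $A_x$ lies in $[(1-\delta)\epsilon^2,(1+\delta)\epsilon^2]$. On this event, if $\delta<1$,*
$$L\le U\le-\log(1-\delta)-\log\epsilon^2,\qquad G\le\log\Big(1+\frac{2\delta}{1-\delta}\Big).\tag{4}$$

*Proof.* Scale so that $\epsilon=1$, and write $g_i=r_iu_i$. If $\lambda$ is an eigenvalue with unit eigenvector $v$, the Cauchy-Schwarz inequality and $r_i\le1$ give
$$(\lambda-1)^2=\|(A_x-I)v\|^2\le\|A_x-I\|_F^2\le T:=\sum_i(1-r_i^2)^2+2\sum_{i<j}\langle u_i,u_j\rangle^2.$$

The summands of $T$ are pairwise independent. The only pairs that share a variable involve $\langle u_i,u_j\rangle$ and $\langle u_i,u_l\rangle$ with $i,j,l$ distinct. Given $u_i$, these are independent, and by rotation invariance their conditional laws do not depend on $u_i$.

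Variances therefore add. By Lemma 1 and $(1-r_i^2)^4\le(1-r_i^2)^2$,
$$\mathbb ET\le\frac{k+k(k-1)}m=\frac{k^2}m,\qquad \operatorname{Var}T\le\frac{8k}{m^2}+4\binom k2\frac3{m^2}\le\frac{8k^2}{m^2}.$$
Since $\delta^2=4k^2/m$, Chebyshev's inequality gives
$$\Pr(T>\delta^2)\le\frac{8k^2/m^2}{(3k^2/m)^2}<\frac1{k^2}.\qquad\blacksquare$$

For $k\ge7$ and $m\ge25k^2$, the bound (4) implies (3) with its printed constant. In this range $\delta\le2/5$, $\sqrt{6\log k}>3.41$ and $(1-2\log k/m)^2>0.99$, so
$$\frac{2\delta}{1-\delta}\le\frac{10}3\,\delta<3.41\cdot0.99\,\delta<Z.$$

Theorems A and B together give the conclusion that QGL aim at. For $m>4k^2$, with probability at least $1-1/k^2$,
$$\frac{\mathcal N}{(1+\delta)\epsilon^2}\le\mathcal E_f\le\frac{\mathcal N}{(1-\delta)\epsilon^2}.$$
The event depends only on $J$, so at the input $x$ this holds for all targets and all losses at once.

#### 4.3.2 Range of Validity of the Printed Bounds

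QGL allow every $m\ge k+1$. The next theorem examines their two inequalities over this whole range, and nothing above depends on it. It suffices to consider large $k$, since a probability bound $1-O(1/k)$ says nothing about bounded $k$.

**Theorem C.** *Assume the Gradient Independence Condition, fix $0<\eta<1$, and put*
$$h=\sqrt m-\sqrt k,\qquad\tau=\Big(\frac{2k}{3\log k}\Big)^{1/4}.$$
*There is $k_0(\eta)$ such that, for all $k\ge k_0(\eta)$ and $m\ge k+1$, the following hold with probability at least $1-7/k$.*

1. *With absolute implied constants, $s_\pm(J)/\epsilon=1\pm\sqrt{k/m}+O\big(\sqrt{(\log k)/m}\big)$.*
2. *The upper bound on $U$ in (2) fails.*
3. *Inequality (3) holds if $h\ge(1+\eta)\tau$ and fails if $h\le(1-\eta)\tau$.*

*Proof.* Take $\epsilon=1$ and $t=2\sqrt{\log k}$. All asymptotic notation refers to $k\to\infty$, uniformly in $m>k$. By the proof of Theorem A, $s_\pm(J)^2$ are the extreme eigenvalues of $A_x$.

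*Step 1: reduction to a deterministic matrix.* Let $\Gamma$ be a standard Gaussian $m\times k$ matrix with columns $\Gamma_i$, independent of the radii $r_i$. We may take $g_i=r_i\Gamma_i/\|\Gamma_i\|$. Then $\sqrt m\,J=\Gamma D$, where $D$ is diagonal with $D_{ii}=r_i\sqrt m/\|\Gamma_i\|$.

Following Silverstein (1985), multiply $\Gamma$ on the left by an orthogonal matrix, determined by the first column, that turns this column into $(\chi_m,0,\dots,0)^\top$. Then apply to columns $2,\dots,k$ an orthogonal transformation, determined by the first row, that turns the rest of this row into $(\chi_{k-1},0,\dots,0)$. Each transformation is independent of the other columns or rows on which it acts. So the lower right $(m-1)\times(k-1)$ block is again standard Gaussian.

Repeat on this block, which leaves the first row and column unchanged, and finally delete the zero rows. The result is an upper bidiagonal $k\times k$ matrix $B$ with $s_\pm(B)=s_\pm(\Gamma)$. Its entries $B_{jj}$ and $B_{j,j+1}$ have the laws of $\chi_{m-j+1}$ and $\chi_{k-j}$. Let $M$ be the upper bidiagonal matrix with
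$$M_{jj}=\sqrt{m-j+1},\qquad M_{j,j+1}=\sqrt{k-j}.$$

Apply Lemma 2 to the $2k-1$ entries of $B$ and the $k$ lengths $\|\Gamma_i\|$. Also, $\Pr(r_i<1-2\log k/m)\le k^{-2}$. Outside an event of probability at most $(2(3k-1)+k)/k^2<7/k$, we thus have, for all $i,j$,
$$|B_{ij}-M_{ij}|\le t,\qquad\big|\|\Gamma_i\|-\sqrt m\big|\le t,\qquad1-\frac{2\log k}m\le r_i\le1.$$
Hence $\|(B-M)v\|\le2t\|v\|$ for every $v$, and $D_{ii}=1+O(t/\sqrt m)$. Consequently,
$$\sqrt m\,s_\pm(J)=\big(1+O(t/\sqrt m)\big)\big(s_\pm(M)+O(t)\big).\tag{5}$$

*Step 2: $s_\pm(M)=\sqrt m\pm\sqrt k+O(1)$.* Write $M=P+Q$ with $P$ diagonal and $Q$ superdiagonal. For a unit vector $v$, put $\sigma=\sum_j(j-1)v_j^2\in[0,k-1]$. Then $\|Pv\|^2=m-\sigma$ and $\|Qv\|^2\le k-\sigma$. The triangle inequality gives $\|Mv\|\le\sqrt m+\sqrt k$ and
$$\|Mv\|\ge\sqrt{m-\sigma}-\sqrt{k-\sigma}=\frac{m-k}{\sqrt{m-\sigma}+\sqrt{k-\sigma}}\ge\sqrt m-\sqrt k.$$

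To see that both bounds are nearly attained, let $\ell=\lfloor\sqrt k\rfloor$, $w_j=\max\{\ell+1-j,0\}$ and $v_j=(\pm1)^jw_j$. For $j>\ell$, both $v_j$ and $(Mv)_j$ vanish. For $j\le\ell$,
$$(Mv)_j=(\pm1)^j\Big[\sqrt{m-j+1}\,w_j\pm\sqrt{k-j}\,(w_j-1)\Big].$$
The two square roots are within $1$ of $\sqrt m$ and $\sqrt k$, respectively. So $(Mv)_j$ differs from $(\sqrt m\pm\sqrt k)v_j$ by at most $2w_j+\sqrt k\le3\sqrt k$. Since $\|v\|^2\ge\ell^3/3$ and $\ell\ge\sqrt k/2$,
$$\big\|Mv-(\sqrt m\pm\sqrt k)v\big\|\le3\sqrt{k\ell}\le6\sqrt3\,\|v\|.$$
This proves the claim. Substituting it in (5) gives assertion 1:
$$\sqrt m\,s_\pm(J)=\sqrt m\pm\sqrt k+O(t).\tag{6}$$

*Step 3: comparison with (2) and (3).* Inequality (2) says that $\sqrt m\,s_-(J)\ge\sqrt m-2\log k/\sqrt m=\sqrt m-o(1)$. This contradicts (6), because $t=o(\sqrt k)$. Assertion 2 follows.

Almost surely $J$ has rank $k$, and (3) is then equivalent to $(\lambda_{\max}-\lambda_{\min})/(Z\lambda_{\min})\le1$. By (6) and the definition of $Z$,
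$$m(\lambda_{\max}-\lambda_{\min})\sim4\sqrt{km},\qquad0<\sqrt{m\lambda_{\min}}=h+O(t),\qquad Z\sim\frac{4k^{3/2}}{\tau^2\sqrt m}.$$
Using $\sqrt{m/k}=1+h/\sqrt k$, we obtain
$$\frac{\lambda_{\max}-\lambda_{\min}}{Z\lambda_{\min}}\sim\left(\frac{\tau+h\tau/\sqrt k}{h+O(t)}\right)^2.$$
Now $t=o(\tau)$ and $\tau=o(\sqrt k)$. If $h\ge(1+\eta)\tau$, the right side is at most $(1+\eta)^{-2}+o(1)$. If $h\le(1-\eta)\tau$, it is at least $(1-\eta)^{-2}-o(1)$. This proves assertion 3. ∎

In terms of the number of parameters, the transition for (3) occurs at
$$m-k\sim\Big(\frac{32k^3}{3\log k}\Big)^{1/4}.$$
In particular, (3) holds with the probability claimed by QGL throughout $m\ge2k$, and it fails for large $k$ at $m=k+1$. Assertion 1 gives the replacement for (2): the term $2\log k/m$ must become $(1+o(1))\sqrt{k/m}$.

## 5 Comparison of the Proofs

QGL's argument can be repaired by applying Gershgorin's theorem to the smallest eigenvalue as well. The table compares that repaired argument with Theorem B.

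| | Repaired QGL argument | Theorem B |
|---|---|---|
| Input on the ball | Volumes of shells and caps | Three moments |
| Probability step | Exponential tails and a union bound over entries | One use of Chebyshev's inequality |
| Linear algebra | Gershgorin's theorem | Cauchy-Schwarz inequality |
| Bound on $1-\lambda_{\min}/\epsilon^2$ | $(k-1)\sqrt{\frac{6\log k}{m-1}}+\frac{4\log k}m$ | $\frac{2k}{\sqrt m}$ |
| Order of $m$ needed | $k^2\log k$ | $k^2$ |
| Failure probability | $O(1/k)$ | At most $1/k^2$ |

For example, take $k=10$ and $m=10^6$. Theorem B bounds the condition number of $A_x$ by $1.041$ with probability at least $0.99$. The bound printed in (3) is about $1.074$.

## 6 Conclusion

QGL's fitting error bound holds as stated, and it needs only the chain rule and one critical point computation. Their structural error bound needs a correction. For strongly over-parameterized models, the corrected bound follows from the mean and variance of one sum of pairwise independent terms. Near $m=k$, the printed condition number bound has the sharp threshold given in Theorem C. All these results concern a single input, and the probabilistic ones assume exact gradient independence. We have not examined whether trained networks satisfy that assumption.
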